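\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\square$\par}
\newcommand{\pre}{\mathrm{pre}}

\begin{document}

\title{Verification of $K$-Step and Infinite-Step Opacity for All Secrets at Once in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verifying $K$-step or infinite-step opacity for one set of secret states takes exponential time with all known methods. This paper verifies all $2^n$ secrets at once for any partially observed nondeterministic automaton with $n$ states and $\ell$ observable events. For weak opacity and any given $K\le\infty$, a total of $O((\ell+n)2^n)$ word operations suffices, which is no more than the best published bound for a single secret. For strong opacity, all secrets and all values of $K$ are verified in time $O(\ell n^2 3^n)$, and in time $O((3-\gamma_\ell)^n)$, with $\gamma_\ell>0$, for every fixed $\ell$. Under the strong exponential time hypothesis, $3$ is the exact limiting base for strong opacity: for every $\gamma>0$ there is a fixed alphabet on which all secrets cannot be verified in time $O((3-\gamma)^n)$, either for $K=\infty$ or for some $K$ linear in $n$.
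\end{abstract}

\section{Introduction}
A system is opaque if an intruder who knows its model and sees its observable events can never be sure that a secret state was visited \cite{Yin26}. In $K$-step and infinite-step weak opacity, the intruder tries to name an instant at which the state was secret \cite{SH11,SH12}. In the strong versions, it only has to establish that a secret state occurred somewhere in the last $K$ steps, or somewhere in the whole past \cite{FM15,Ma21}. Below, $n$ is the number of states and $\ell$ is the number of observable events.

In \cite{YL17}, weak opacity is checked on a two-way observer with up to $4^n$ states. In \cite{Ma21}, strong opacity of deterministic systems is checked with state recognizers. In \cite{LHL23}, Li, Hadjicostis, and Li attach trees of depth $K$ to the states of the observer of a nondeterministic system. Their bound is of order $\ell^{K+1}2^n$ for $K$-step weak and strong opacity, and they give a verifier of size $O(\ell 4^n)$ for infinite-step strong opacity.

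In \cite{BM23}, weak opacity is verified for any $K$ in time $O((n+m)2^n)$, where $m$, with $\ell\le m\le \ell n^2$, counts the transitions of the projected automaton. This is the best published bound known to us. Bounds of the form $2^n$ times a polynomial are obtained for several strong notions in \cite{BM23,Han23,Han24}. In \cite{BMO23}, the strong exponential time hypothesis (SETH) is shown to exclude every base below $\sqrt2$ for weak opacity.

All these results concern one prescribed secret. A designer may also need to know which secrets the system keeps, for how long, and how many of its sensitive states can be hidden together. Running a $2^n$-time verification once per secret takes time of order $4^n$.

This paper strengthens the verification theorems of \cite{LHL23} from one secret to all secrets. The upper bounds hold for arbitrary nondeterministic automata.
\begin{itemize}
\item For any given $K\le\infty$, weak opacity of all secrets is verified in time $O((\ell+n)2^n)$, that is, $O(\ell+n)$ per secret (Theorem~\ref{thm:weak}). The answer itself has $2^n$ bits.
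\item Strong opacity of all secrets and for all $K$ is verified in time $O(\ell n^23^n)$. For a given finite $K$ and $\ell\ge2$, the time is also $O(n^2\ell^{K+1}2^n)$, within a factor $n^2$ of the single-secret bound of \cite{LHL23} (Theorem~\ref{thm:strong}).
\item For every fixed $\ell$, the same algorithm runs in time $O((3-\gamma_\ell)^n)$ with $\gamma_\ell>0$ (Theorem~\ref{thm:fixed}).
\item Under SETH, no base below $3$ works for all fixed alphabets. For $K=\infty$, this holds even for the task of hiding as many sensitive states as possible (Theorem~\ref{thm:lower}).
\end{itemize}
Weak and strong opacity, whose known single-secret bounds have the same base, are thus exponentially separated under SETH when all secrets are considered. We do not lower the base $2$ for a single secret.

\section{Preliminaries}
Let $G=(X,E,\delta,X_0)$ be a nondeterministic finite automaton (NFA) with state set $X$, event set $E$, transition function $\delta:X\times E\to2^X$, and initial states $X_0$. The events in $E_o\subseteq E$ are observable, and the projection $P$ erases the others. We put $n=|X|$ and $\ell=|E_o|\ge1$. The names of unobservable events play no role, so we merge them into one event $\tau$. The empty string is $\varepsilon$, and $\delta(Y,e)=\bigcup_{x\in Y}\delta(x,e)$.

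A \emph{run} is a sequence $x_0e_1x_1\cdots e_jx_j$ with $j\ge0$ and $x_i\in\delta(x_{i-1},e_i)$. Its \emph{observation} is $P(e_1\cdots e_j)$, and it is \emph{initial} if $x_0\in X_0$. For $u,v\in E_o^*$ and $N\subseteq X$, we use the following sets.
\begin{itemize}
\item $S(u)$ consists of the last states of the initial runs with observation $u$. The nonempty sets $S(u)$ are the states of the observer, and their family is denoted by $\mathcal S$.
\item $T_N(v)$ consists of the first states of the runs that have observation $v$ and stay in $N$. We write $T(v)=T_X(v)$.
\end{itemize}

For $a\in E_o$, let $\pre_N(a,Y)$ be the set of states of $N$ from which a possibly empty $\tau$-path inside $N$, followed by one $a$-transition, leads into $Y$. It can be computed in time $O(n^2)$, and
\begin{equation}\label{eq:rec}
T_N(\varepsilon)=N,\qquad T_N(av)=\pre_N(a,T_N(v)).
\end{equation}

Time is measured on a random access machine with words of $\Theta(n+\log\ell)$ bits, so an operation on state sets or on $O(n)$-bit integers has unit cost. Two standard facts are used.

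First, the observer update and the maps $Y\mapsto\delta(Y,a)$ and $Y\mapsto\pre_X(a,Y)$ distribute over unions. They can be tabulated for all $Y$ and $a$ in time $O(\ell2^n)$ by adding one state at a time.

Second, given $h:2^X\to\mathbb Z$, all sums $\sum_{Z\subseteq Y}h(Z)$ can be computed in time $O(n2^n)$ \cite{BHKK07}. For each $x\in X$ in turn, one adds the entry of $Y\setminus\{x\}$ to the entry of every $Y\ni x$. This \emph{zeta transform} also works with supersets in place of subsets, and with unions of sets in place of sums.

\section{Opacity Notions}
A \emph{secret} is a set $X_S\subseteq X$, and $N=X\setminus X_S$ is its set of non-secret states. We state the notions studied in \cite{LHL23} in terms of runs. The parameter $K$ ranges over $\{0,1,\ldots\}\cup\{\infty\}$, and $K=\infty$ gives infinite-step opacity.

\begin{defn}\label{def:weak}
$G$ is \emph{$K$-step weak opaque} for $X_S$ if the following holds for all $u,v\in E_o^*$ with $|v|\le K$. Whenever an initial run splits at a secret state into two parts with observations $u$ and $v$, some initial run splits at a non-secret state into two parts with these observations.
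\end{defn}

\begin{defn}\label{def:strong}
$G$ is \emph{$K$-step strong opaque} for $X_S$ if every observation of an initial run is also the observation of an initial run in which each state followed by at most $K$ observable events is non-secret.
\end{defn}

Both properties are preserved when $K$ or $X_S$ is made smaller, and each holds for $K=\infty$ exactly when it holds for all finite $K$.

\begin{defn}
For either notion, the \emph{$K$-table} of $G$ records for every $X_S\subseteq X$ whether $G$ is $K$-step opaque for $X_S$. The \emph{delay} of $X_S$ is the least $K$ for which opacity fails, or $\infty$ if it never fails. The \emph{delay table} records the delay of every secret.
\end{defn}

The delay table determines the $K$-table for every $K$.

\begin{exmp}\label{ex:run}
Let $X=\{0,1,2,3,4\}$ and $X_0=\{0\}$, with observable transitions $(0,a,1)$, $(0,a,2)$, $(1,b,3)$, $(2,b,4)$, and $(3,c,3)$. The secret $\{1,4\}$ has weak delay $2$, since $abc$ shows that the state was $1$ two steps ago. Its strong delay is $1$, since both runs with observation $ab$ visit it after $a$. For $K\ge2$, the opaque secrets under either notion are the subsets of $\{2,4\}$.
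\hfill$\square$
\end{exmp}

\section{Verification for $K$-Step Weak Opacity of All Secrets}
This section counts the violations of each secret without listing them. The construction has three steps.

Step 1: Compute $\mathcal S$ and the family $\mathcal T_K$ of nonempty sets $T(v)$ with $|v|\le K$.

Step 2: For all $Z\subseteq X$, compute
\begin{align*}
f(Z)&=|\{S\in\mathcal S: Z\subseteq S\}|,\\
g(Z)&=|\{T\in\mathcal T_K: Z\subseteq T\}|.
\end{align*}

Step 3: For all $N\subseteq X$, compute
$$\Phi(N)=\sum_{Z\subseteq N}(-1)^{|Z|}f(Z)g(Z).$$

\begin{thm}\label{thm:weak}
For every NFA $G$, every $K\le\infty$, and every secret $X_S$, the system is $K$-step weak opaque for $X_S$ if and only if
$$\Phi(X\setminus X_S)=\Phi(X).$$
The weak $K$-table can be computed in time $O((\ell+n)2^n)$, and the weak delay table in time $O(\ell2^n+n2^{3n/2})$.
\end{thm}

\begin{pf}
The states at which an initial run splits into parts with observations $u$ and $v$ form the set $S(u)\cap T(v)$. Hence opacity fails exactly when some pair $(S,T)\in\mathcal S\times\mathcal T_K$ satisfies
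\begin{equation}\label{eq:viol}
S\cap T\ne\emptyset\quad\text{and}\quad S\cap T\cap N=\emptyset.
\end{equation}
The sum $\sum_{Z\subseteq Y}(-1)^{|Z|}$ is $1$ for $Y=\emptyset$ and $0$ otherwise. Exchanging the order of summation gives
\begin{align*}
\Phi(N)&=\sum_{(S,T)}\ \sum_{Z\subseteq S\cap T\cap N}(-1)^{|Z|}\\
&=|\{(S,T):S\cap T\cap N=\emptyset\}|.
\end{align*}
In particular, $\Phi(X)$ counts the pairs with $S\cap T=\emptyset$, all of which are also counted by $\Phi(N)$. So $\Phi(N)-\Phi(X)$ is the number of pairs satisfying \eqref{eq:viol}, which proves the criterion. The time bounds are established below.
\end{pf}

\begin{exmp}
Take Example~\ref{ex:run} with $K=1$. The family $\mathcal S$ consists of $\{0\}$, $\{1,2\}$, $\{3,4\}$, $\{3\}$, and $\mathcal T_1$ consists of $X$, $\{0\}$, $\{1,2\}$, $\{3\}$. We get $\Phi(X)=8$. The secret $\{1,4\}$ is opaque because $\Phi(\{0,2,3\})=16-2-2-4=8$. The secret $\{1,2\}$ is not, because $\Phi(\{0,3,4\})=16-2-4-1+1=10$.
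\hfill$\square$
\end{exmp}

\textbf{Complexity Analysis.}
By \eqref{eq:rec}, Step 1 consists of two breadth-first searches over subsets of $X$, the second stopped at depth $K$. It takes time $O(\ell2^n)$. Steps 2 and 3 are three zeta transforms on integers of absolute value at most $8^n$. The $K$-table therefore costs $O((\ell+n)2^n)$.

For the delay table, call a set $T$ \emph{revealing} for $X_S$ if \eqref{eq:viol} holds for some $S\in\mathcal S$. The delay of $X_S$ is the least search depth of a revealing set in $\mathcal T_\infty$. One zeta transform gives, for all $Y$,
$$U(Y)=\bigcup\{S\in\mathcal S:S\cap Y=\emptyset\}.$$
Then $T$ is revealing exactly when $U(T\cap N)\cap T\ne\emptyset$, which is a constant-time test.

List $\mathcal T_\infty$ by increasing depth and cut the list into $O(2^{n/2})$ groups of $O(2^{n/2})$ sets. The counting identity holds with any family in place of $\mathcal T_K$. Running Steps 2 and 3 on each group thus finds, for every secret, the first group that contains a revealing set, if there is one. We then scan that one group for that secret. The total time is $O(\ell2^n+n2^{3n/2})$.

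\begin{rem}
Condition \eqref{eq:viol} is the two-way observer criterion of \cite{YL17}, where up to $4^n$ pairs are formed. The transforms are the inclusion--exclusion technique behind the covering product of \cite{BHKK07}. Splitting into groups is a known device, used for min-max subset convolution in \cite{Sto24}. Their combination here verifies all secrets within the bound that \cite{BM23} gives for one.
\end{rem}

\section{Verification for $K$-Step Strong Opacity of All Secrets}
For strong opacity, the sets $T_N(v)$ depend on the secret. We summarize the observer once in a table, and then search backward for each secret. Let
$$\mathcal I=\{X_0\}\cup\{\delta(S,a):S\in\mathcal S,\ a\in E_o\}.$$
These are the sets of states that the system may occupy at the start or immediately after an observable event.

\begin{prop}\label{prop:entry}
$G$ is not $K$-step strong opaque for $X_S$ if and only if there are $I\in\mathcal I$ and $v\in E_o^*$ with $|v|\le K$ such that
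$$I\cap T(v)\ne\emptyset\quad\text{and}\quad I\cap T_N(v)=\emptyset.$$
\end{prop}

\begin{pf}
Let $I=\delta(S(u),a)$. An initial run with observation $uav$ exists exactly when $I$ meets $T(v)$. Such a run that stays in $N$ after the displayed $a$ exists exactly when $I$ meets $T_N(v)$. Likewise, an initial run with observation $v$ exists exactly when $X_0$ meets $T(v)$, and one that stays in $N$ exists exactly when $X_0$ meets $T_N(v)$.

($\Longleftarrow$) The observation $uav$, or $v$ if $I=X_0$, is generated. Each of its initial runs has a secret state followed by at most $|v|\le K$ observable events.

($\Longrightarrow$) Let $w$ be an observation that violates Definition~\ref{def:strong}. If $|w|\le K$, take $I=X_0$ and $v=w$. Otherwise write $w=uav$ with $|v|=K$, and take $I=\delta(S(u),a)$.
\end{pf}

The verification proceeds as follows.

Step 1: Compute $\mathcal I$ and, for all $Y\subseteq X$,
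$$V(Y)=\bigcup\{I\in\mathcal I:I\cap Y=\emptyset\}.$$

Step 2: For each $N\subseteq X$, define the \emph{reverse verifier}. Its roots are the nodes $(x,N)$ with $x\in X$. For each $a\in E_o$ and $x'\in\pre_X(a,\{x\})$, it has an edge from $(x,Y)$ to $(x',\pre_N(a,Y))$.

Step 3: Explore it breadth first to depth $K$, looking for an \emph{exposed} node, that is, a node $(x,Y)$ with $x\in V(Y)$.

\begin{thm}\label{thm:strong}
For every NFA $G$, every $K\le\infty$, and every secret $X_S$, the system is $K$-step strong opaque for $X_S$ if and only if no exposed node of the reverse verifier of $N$ is reachable from a root by at most $K$ edges. The strong delay table can be computed in time $O(\ell n^23^n)$. For finite $K$, the strong $K$-table can also be computed in time $O(\ell n^22^n\sum_{j=0}^K\ell^j)$.
\end{thm}

\begin{pf}
The map $\pre_X(a,\cdot)$ distributes over unions. By \eqref{eq:rec} and induction on $j$, the nodes reached by exactly $j$ edges are therefore the pairs $(x,T_N(v))$ with $|v|=j$ and $x\in T(v)$. Such a node is exposed exactly when some $I\in\mathcal I$ contains $x$ and is disjoint from $T_N(v)$. The criterion follows from Proposition~\ref{prop:entry}. In particular, the delay is the distance from the roots to the nearest exposed node. The time bounds are established below.
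\end{pf}

\begin{exmp}
In Example~\ref{ex:run}, let $N=\{0,2,3\}$. No root is exposed, since $V(N)=\emptyset$. Event $b$ leads from the root $(3,N)$ to $(1,\emptyset)$. This node is exposed because $\{1,2\}\in\mathcal I$, so the delay is $1$.
\hfill$\square$
\end{exmp}

\textbf{Complexity Analysis.}
Step 1 takes time $O((\ell+n)2^n)$. Let $\omega_K(N)$ be the number of distinct sets $T_N(v)$ with $|v|\le K$. Each such set needs $\ell$ evaluations of $\pre_N$ and occurs in at most $n$ nodes, each with at most $\ell n$ outgoing edges. The arrays of the search are allocated once, and only the entries that were used are reset between secrets. The total time is
\begin{equation}\label{eq:cost}
O\Big(\ell n^2\sum_{N\subseteq X}\omega_K(N)\Big).
\end{equation}
The two bounds in Theorem~\ref{thm:strong} follow from $\omega_K(N)\le2^{|N|}$ with $\sum_N2^{|N|}=3^n$, and from $\omega_K(N)\le\sum_{j=0}^K\ell^j$.

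Over a fixed alphabet, the sum in \eqref{eq:cost} is exponentially smaller than $3^n$. We derive this from a statement about colorings.

A \emph{rule} is a pair $(x,Y)$ with \emph{anchor} $x\in X$ and $Y\subseteq X\setminus\{x\}$. We say that it \emph{contains} the elements of $Y$. Given a coloring $X\to\{0,1,2\}$, the rule is \emph{active} if $x$ does not have color $0$ and no element of $Y$ has color $1$. Given a collection of rules and a set $\Pi\subseteq X$, a coloring is \emph{supported} if no element of $\Pi$ has color $1$ and every element of color $2$ outside $\Pi$ is contained in an active rule.

\begin{prop}\label{prop:color}
For every integer $r\ge1$ there is $\theta>0$ with the following property. If each element is the anchor of at most $r$ rules, then, for every $\Pi$, at most $2e^{-\theta n}3^n$ colorings are supported.
\end{prop}

\begin{pf}
We bound the probability that a uniformly random coloring is supported. If $|\Pi|\ge n/4$, it is at most $(2/3)^{n/4}$. Assume $|\Pi|<n/4$, and put
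$$L=\lceil e^{4r}\rceil,\qquad \beta=\frac1{4(rL+1)},\qquad M=\Big\lceil\frac{12r}\beta\Big\rceil.$$
We reveal colors in rounds, and start a new round as long as fewer than $\beta n$ elements are revealed.

At the start of a round, a rule is \emph{live} if it contains no revealed element of color $1$. Its \emph{size} is the number of unrevealed elements it contains. The \emph{weight} of an unrevealed element is the sum of the reciprocal sizes of the live rules that contain it.

The weights sum to at most $rn$, so fewer than $n/4$ elements have weight above $4r$. Also, fewer than $\beta n(1+rL)=n/4$ elements are revealed or are contained in a rule of size at most $L$ with a revealed anchor. Hence there is an unrevealed $y\notin\Pi$ of weight at most $4r$ such that every rule of size at most $L$ containing $y$ has an unrevealed anchor. Take the first such $y$.

\emph{Heavy round.} If more than $M$ live rules contain $y$, reveal $y$. With conditional probability $1/3$ it has color $1$, and then more than $M$ rules cease to be live for good.

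\emph{Light round.} Otherwise, let $s_1\le\cdots\le s_h$, with $h\le M$, be the sizes of the live rules containing $y$. Let $i\in\{0,\ldots,h\}$ be the largest index such that $s_j\le j$ for all $j\le i$. Then $\sum_{j\le i}1/j\le4r$, so $i\le L$. The first $i$ rules thus have size at most $L$, and their anchors form a set $F_0$ of at most $i$ unrevealed elements different from $y$.

Each remaining rule has size at least $i+2$, so it contains an unrevealed element outside $F_0\cup\{y\}$. Choose one for each such rule, and let $F_1$ be the set of chosen elements. Reveal $\{y\}\cup F_0\cup F_1$, which has at most $M+1$ elements. With conditional probability at least $3^{-M-1}$, the element $y$ has color $2$, all of $F_0$ has color $0$, and all of $F_1$ has color $1$. In that case no rule containing $y$ is active, and the coloring is not supported.

When the process stops, it has made at least $\beta n/2$ heavy rounds or at least $\beta n/(2M+2)$ light rounds. At most $rn/M\le\beta n/12$ heavy rounds can produce color $1$, whereas $\lceil\beta n/2\rceil$ independent trials produce it at least $\beta n/6$ times in expectation. By the Chernoff bound, the first alternative has probability at most $e^{-\beta n/48}$. The probability that the second alternative occurs and the coloring is supported is at most
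$$\big(1-3^{-M-1}\big)^{\beta n/(2M+2)}.$$
Both bounds decay exponentially, at rates depending only on $r$.
\end{pf}

\begin{thm}\label{thm:fixed}
For every $\ell$ there is $\gamma_\ell>0$ such that the strong delay table of every NFA with $\ell$ observable events is computed by Steps 1--3 of this section in time $O((3-\gamma_\ell)^n)$. The implied constant depends only on $\ell$.
\end{thm}

\begin{pf}
For $\Lambda\subseteq E_o$, let $\Pi_\Lambda$ be the set of states that have a self-loop under every event of $\Lambda$. For $x\in X$, $e\in E_o\cup\{\tau\}$, and $\Lambda\subseteq E_o$, introduce the rule with anchor $x$ and set
$$Y_{x,e,\Lambda}=\{y\in\Pi_\Lambda\setminus\{x\}:x\in\delta(y,e)\}.$$
Each state is the anchor of at most $r=(\ell+1)2^\ell$ rules.

Encode the pair $(N,T_N(v))$ by giving color $0$ to $X\setminus N$, color $1$ to $N\setminus T_N(v)$, and color $2$ to $T_N(v)$. This encoding is injective. Let $\Lambda_0$ be the set of events occurring in $v$. We claim that the coloring is supported for $\Pi=\Pi_{\Lambda_0}$.

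A state of $\Pi\cap N$ generates $v$ by self-loops, so no state of $\Pi$ has color $1$. Now let $y\notin\Pi$ have color $2$, and take a run from $y$ inside $N$ with observation $v$. Since $y\notin\Pi$, the run does not consist of self-loops only. Let $(y,e,x)$ be its first transition with $x\ne y$, and let $\Lambda$ be the set of observable events before it. Then $x\in N$ and $y\in Y_{x,e,\Lambda}$.

Every $y'\in Y_{x,e,\Lambda}\cap N$ can generate the same initial part of the observation by self-loops, move to $x$ under $e$, and follow the rest of the run. Hence $y'\in T_N(v)$. The rule is therefore active, which proves the claim.

There are $2^\ell$ choices of $\Lambda_0$, so Proposition~\ref{prop:color} gives
$$\sum_{N\subseteq X}\omega_\infty(N)\le2^{\ell+1}(3e^{-\theta})^n.$$
By \eqref{eq:cost}, any $\gamma_\ell>0$ with $3-\gamma_\ell>3e^{-\theta}$ has the required property.
\end{pf}

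\begin{rem}
Pairing one state with an estimate of the non-secret subsystem is the concurrent composition idea of \cite{Han23,Han24}, used here in reverse. For $K=\infty$, the method of \cite{Han23} determinizes only the non-secret part, so repeating it for all secrets already gives base $3$. The table $V$ extends that base to every finite $K$, and Theorem~\ref{thm:fixed} lowers it for every fixed alphabet, also when $K=\infty$. The value of $\gamma_\ell$ obtained from our proof is extremely small.
\end{rem}

\section{Lower Bound for $K$-Step and Infinite-Step Strong Opacity}
This section shows that, under SETH, the saving $\gamma_\ell$ must tend to zero for any algorithm. By the sparsification lemma \cite{IPZ01}, SETH \cite{IP01} can be stated as follows: for every $\eta>0$ there are $k$ and $\Delta$ such that satisfiability of $k$-CNF formulas with $\nu$ variables and at most $\Delta\nu$ clauses cannot be decided in time $O(2^{(1-\eta)\nu})$.

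We first describe automata through programs. A \emph{token program} has a set $C$ of cells, a set $Q$ of control points with distinct members $q_0$ and $q_{\rm acc}$, and instructions $(q,F,\rho,J,q')$, where $q,q'\in Q$, $F,J\subseteq C$, and $\rho\subseteq C\times C$.

The program is run with a set $A\subseteq C$ of \emph{available} cells. A configuration is a pair $(q,R)$, where $R\subseteq A$ is the set of cells holding a token, and the initial configuration is $(q_0,\emptyset)$. The instruction $(q,F,\rho,J,q')$ is enabled in $(q,R)$ if $R\cap F=\emptyset$, and it leads to
$$\big(q',\,(\rho(R)\cup J)\cap A\big).$$
An execution is a sequence of instructions, each enabled in turn from the initial configuration. The program \emph{accepts} $A$ if some execution ends at $q_{\rm acc}$.

The NFA of the program has states $C\cup Q\cup\{z\}$ and initial state $q_0$. Its events are the instructions and one more event $\#$, all observable. Its transitions are as follows.
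\begin{itemize}
\item Under $(q,F,\rho,J,q')$, state $q$ moves to every state of $\{q'\}\cup J$, the cells move according to $\rho$, and every state of $F\cup(Q\setminus\{q\})\cup\{z\}$ moves to $z$.
\item Under $\#$, every state of $(Q\setminus\{q_{\rm acc}\})\cup\{z\}$ moves to $z$.
\end{itemize}

\begin{prop}\label{prop:prog}
Suppose that the program does not accept $C$, and let $X_S\subseteq C$. If the program does not accept $C\setminus X_S$, its NFA is $K$-step strong opaque for $X_S$ for every $K\le\infty$. If it accepts $C\setminus X_S$ by an execution of length $j$, opacity fails for every $K>j$.
\end{prop}

\begin{pf}
Run the program with $A=C\setminus X_S$. Let $D(w)$ be the set of last states of the initial runs with observation $w$ that avoid $X_S$. By induction, $D(w)=\{q\}\cup R$ if $w$ is an execution ending in $(q,R)$. If the next event is a disabled instruction, or is $\#$ while $q\ne q_{\rm acc}$, then $z$ enters $D$ and stays there. If it is $\#$ and $q=q_{\rm acc}$, then $D$ becomes empty. Thus $D(w)=\emptyset$ exactly when $w$ has a prefix $w'\#$ with $w'$ an accepting execution. This proves the first statement.

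Applied to the empty secret, the same description shows that the NFA generates every string, because $C$ is not accepted. If $w'$ accepts $C\setminus X_S$ and $|w'|=j$, then $w'\#$ is therefore an observation of length $j+1$ all of whose initial runs visit $X_S$. This proves the second statement.
\end{pf}

\begin{thm}\label{thm:lower}
Assume SETH. For every $\gamma\in(0,1)$ there are integers $\ell$ and $c$ such that neither of the following tasks can be performed in time $O((3-\gamma)^n)$, even on fully observable NFAs with one initial state and at most $\ell$ events:
\begin{enumerate}
\item[(i)] computing the strong $K$-table, whether for $K=cn$ or for $K=\infty$;
\item[(ii)] deciding, for a given set $X_c\subseteq X$ and integer $\sigma$, whether $G$ is infinite-step strong opaque for some $X_S\subseteq X_c$ with $|X_S|\ge\sigma$.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Encoding.} For an integer $b\ge1$, let $W=\{1,\ldots,3b\}$. A \emph{code} is a pair $(A,B)$ with $B\subseteq A\subseteq W$, $|A|=2b$, and $|B|=b$. The number of codes is $(3b)!/(b!)^3\ge3^{3b}/(3b+1)^2$. Let $\lambda$ be the integer part of its binary logarithm, and fix a map from the codes onto $\{0,1\}^\lambda$. Since $\lambda/(3b+1)\to\log_23$, we can fix $b$ and $\eta>0$ such that
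\begin{equation}\label{eq:b}
(3b+1)\log_2(3-\gamma)\le(1-\eta)\lambda.
\end{equation}
Take $k$ and $\Delta$ from SETH for this $\eta$. From now on, constants may depend on $b$, $k$, and $\Delta$.

Let $\varphi$ be a $k$-CNF formula with $\nu$ variables and at most $\Delta\nu$ clauses. By repeating literals, assume that every clause has exactly $k$ of them. Split the variables into $t=\lceil\nu/\lambda\rceil$ groups of at most $\lambda$, so that one code per group specifies an assignment.

For each group $i$, create a \emph{block} of cells that is a copy of $W$. Let $X_c$ be the union of the blocks. For a secret $X_S\subseteq X_c$, let $A_i\subseteq W$ be the available part of block $i$, and let $B_i\subseteq A_i$ be its current set of tokens. The secret is \emph{balanced} if $|A_i|=2b$ for all $i$. A balanced secret is \emph{good} if some choice of codes $(A_i,B_i)$ satisfies $\varphi$. Thus $\varphi$ is satisfiable exactly when a good secret exists.

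\emph{Passes.} The remaining cells form a buffer with positions $0,\ldots,\mu$, where $\mu=\lceil t/(6b+1)\rceil$. Each position consists of a left copy of $W$, a right copy of $W$, and a marker cell. All buffer cells are available.

A \emph{pass} over a list $i_0,\ldots,i_{h-1}$ of blocks, with $1\le h\le\mu$, starts with an empty buffer and uses the following instructions. Tokens that are not mentioned stay in place.
\begin{itemize}
\item \emph{Save.} Copy block $i_j$ to the right half of position $j$ for every $j<h$. Put a token on the marker of position $h$ and on all cells of the listed blocks. Each listed block $i$ now holds exactly $A_i$.
\item \emph{Restore.} Copy block $i_j$ to the left half of position $j$, and replace the contents of that block by a copy of the right half. Position $j$ now holds $(A_{i_j},B_{i_j})$, and the blocks are as they were before the pass.
\item \emph{Shift}, with a \emph{claim} $(A,B)$ and an \emph{output} $B'$, where $A,B,B'\subseteq W$. Require that position $0$ has no token on its marker, outside $A$ on the left, or outside $B$ on the right. Discard its tokens, move the contents of positions $1,\ldots,h$ down by one, and put $B'$ in the right half of position $h$.
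\item \emph{Finish.} Require that both halves of position $0$ are empty, and empty the buffer. In a \emph{writing} pass, whose list has no repetitions, also replace block $i_j$ by the right half of position $j+1$.
\end{itemize}
Each has the form $(q,F,\rho,J,q')$. The control executes Save, then Restore, then shifts, and then Finish. In a non-writing pass, all outputs are empty.

Suppose that all $A_i$ are nonempty. Finish is disabled until $h$ shifts have been made, and the marker disables any further shift. At entry $j$, a claim $(A,B)$ is enabled exactly when $A_{i_j}\subseteq A$ and $B_{i_j}\subseteq B$. If the cardinalities agree, the only enabled claim is the true pair. A writing pass stores each output in the block for which it was produced.

The control can therefore run a finite-state transducer on the listed pairs. The number of instructions in a pass depends on $b$ and on the transducer, but not on $h$. A list of length $O(t)$ is handled by a constant number of consecutive passes, with the transducer state kept in the control. We call this a \emph{sweep}.

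\emph{Routines.} We use four routines.
\begin{itemize}
\item \emph{Size test.} While the blocks are empty, sweep over them without writing. At each block, either claim $(W,\emptyset)$ and continue, or claim $(A,\emptyset)$ with $|A|=2b-1$ and go to $q_{\rm acc}$.
\item \emph{Initialization.} Make a writing sweep over all blocks, with claims $(A,\emptyset)$, where $|A|=2b$, and with a $b$-subset of $A$ as output.
\item \emph{Evaluation.} The \emph{type} of a clause lists, for each literal, its sign and the index of its variable within its group. There are at most $(2\lambda)^k$ types. For each type that occurs, make a non-writing sweep over the blocks of the literals of the clauses of that type, clause by clause, with codes as claims. The control keeps the position within the clause, whether that clause is satisfied so far, and whether all earlier clauses were satisfied.
\item \emph{Increment.} Number the $b$-subsets of each $2b$-set from $0$, and regard $B_1,\ldots,B_t$ as digits in base $\binom{2b}b$. Add one by a writing sweep with codes as claims, keeping the carry in the control.
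\end{itemize}
All routines together have a constant number of control points and instructions. This bounds the number of events by a constant $\ell$, and
$$n=3bt+(\mu+1)(6b+1)+O(1)\le\frac{(3b+1)\nu}\lambda+O(1).$$
The NFAs below are constructed in polynomial time. By \eqref{eq:b}, we have $(3-\gamma)^n=O(2^{(1-\eta)\nu})$, so it suffices to show that each task decides satisfiability.

\emph{Task (i).} The program initializes with arbitrary outputs, evaluates $\varphi$, and accepts if all clauses hold. It does not accept $C$, because with $A_i=W$ neither a shift nor Finish is enabled in the first pass. For a balanced secret, it accepts exactly when the secret is good, and its executions have length less than $cn$ for a constant $c$. By Proposition~\ref{prop:prog}, for $K=cn$ and for $K=\infty$, the formula is satisfiable exactly when some balanced secret is not $K$-step strong opaque. This is read from the table in time $O(n2^n)=O((3-\gamma)^n)$.

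\emph{Task (ii).} The program runs the size test and initializes all digits to $0$. It then alternates evaluation and increment. It stops without accepting when $\varphi$ is satisfied, and it accepts when the counter overflows. It does not accept $C$, because with $A_i=W$ the size test cannot accept and the initialization is blocked.

Let $\sigma=bt$, and consider $X_S\subseteq X_c$ with $|X_S|\ge\sigma$. If $X_S$ is not balanced, then $|A_i|<2b$ for some $i$. The size test can advance to the first such block and accept, so opacity fails. If $X_S$ is balanced, the size test cannot accept, and the program accepts exactly when no counter value satisfies $\varphi$. By Proposition~\ref{prop:prog}, the opaque secrets of size at least $\sigma$ inside $X_c$ are exactly the good secrets. One exists if and only if $\varphi$ is satisfiable.
\end{pf}

\begin{rem}
Forcing an NFA to count through assignments, with a trap state that punishes deviations, is an idea used in \cite{BMO23}. Encoding groups of variables in order to obtain a base other than $2$ follows \cite{LMS18}. In the present reduction, the secret itself stores part of the assignment. A cell is secret, non-secret and empty, or non-secret and occupied, and these three possibilities account for the base $3$.
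\end{rem}

\section{Conclusions and Future Works}
For a given $K$, weak opacity of all $2^n$ secrets can be verified at an amortized cost of $O(\ell+n)$ per secret. Strong opacity of all secrets can be verified for all $K$ with a base below $3$ on every fixed alphabet, and under SETH the optimal bases tend to $3$ as the alphabet grows. A scan of the resulting tables yields an opaque secret of maximum weight or the number of opaque secrets. It remains open to determine the optimal base for strong opacity on a given alphabet, and to decide whether the weak delay table can be computed with base $2$ in place of $2^{3/2}$.

\end{document}
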